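# Mean-Field Bayesian Optimisation with Finitely Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the optimal regret of mean-field Bayesian optimisation depends on the number of agents. Steinberg, Ziomek, Jusup and Bogunovic proved a bound of order $\sqrt T$, up to logarithms, by identifying the empirical distribution of the agents' actions with their shared policy. We remove this identification. For $M\ge3$ agents, $T$ rounds and either of their squared exponential kernels, the optimal Bayesian regret is

$$\Theta\big(\min\{M,\sqrt T\}\,\log^2(e+T/M^2)\big),$$

with constants independent of $M$ and $T$. Thus $\sqrt T$ is the best possible bound that is free of $M$, while every fixed population can achieve $\log^2T$. We also show that their algorithm, MF-GP-UCB, attains the optimal rate up to logarithms once its acquisition function is averaged over the population's sampling noise.

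## 1 Introduction

In mean-field Bayesian optimisation (BO), a controller gives one randomised policy to many identical agents, such as taxis choosing where to wait. An agent's payoff is an unknown function of its action, its context and the empirical distribution of the other agents' actions. Steinberg et al. (2025) introduced this problem together with MF-GP-UCB, whose regret bound does not involve the population size.

Their analysis takes place in the infinite-population limit, where the empirical distribution equals the policy. With $M$ agents, the two differ by an observable fluctuation of order $M^{-1/2}$. A finite population therefore explores even when its policy is held fixed. This exploration weakens as $M$ grows, and it vanishes for actions that the policy does not use. This leads to the question we study:

*How much regret does a controller give up by ignoring the size of its population?*

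> **Contribution 1:** Every algorithm has regret $\Omega(\min\{M,\sqrt T\}\log^2(e+T/M^2))$.

> **Contribution 2:** A new algorithm, MF-Refine, matches this bound *up to a constant factor*, for all $M\ge3$ and all $T$.

> **Contribution 3:** A one-line change to MF-GP-UCB matches it up to logarithmic factors.

## 2 Related Work

**Regret in BO.** Srinivas et al. (2010) bounded the regret of GP-UCB through the maximum information gain $\gamma_T$. For smooth priors in one dimension, Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound and a nearly matching upper bound. Iwazaki (2025) obtained $O(\sqrt T\log T)$ with high probability for the squared exponential kernel in every fixed dimension. He notes that a bound in expectation needs quantitative control of the sample path near its maximiser. Lemma A.2 supplies such control in our setting. Oliveira et al. (2019) study BO with randomly perturbed inputs. None of these bounds falls below $\sqrt T$.

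**Exploration through randomisation.** Our problem has *mediator feedback*: a policy generates an observed outcome, which determines the reward. Metelli et al. (2021) and Eldowa et al. (2024) exploit this by importance weighting. Their fast rates concern finite policy sets and depend on a positive gap, which our continuum of policies lacks. Wager and Xu (2021) are closest in spirit. They perturb the payments of individual agents in a mean-field market, and use a structural model to turn the responses into gradients. Here only one payoff is observed per round, and the objective need not be concave. For fixed $M$, our rate has the same order as the Bayes regret of finite-armed bandits (Lai, 1987).

**Techniques.** We borrow the change of variables behind the Kac–Rice formula (Azaïs and Wschebor, 2009), barycentric spanners (Awerbuch and Kleinberg, 2008), local polynomial features (Liu et al., 2021), error correction by a biased random walk (Feige et al., 1994), and self-bounding regret arguments (Zimmert and Seldin, 2021).

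## 3 Problem Statement

Let $A$ and $C$ be finite subsets of Euclidean spaces, holding the actions and contexts, with $|A|\ge2$. Let $p$ be a known distribution with full support on $C$. A policy is a point $\xi=(\xi_c)_{c\in C}$ of the product of simplices $\Xi=\Delta_A^C$, which has dimension $d=|C|(|A|-1)$.

In round $t$, the controller announces $\xi_t$. Each of $M\ge3$ agents independently draws a context $c\sim p$ and an action $x\sim\xi_t(\cdot|c)$. The representative agent draws $(x_t,c_t)$. Among the other $M-1$ agents, let $N_c$ have context $c$, and let $N_{x,c}$ of those choose $x$. The controller observes

$$z_t=(x_t,c_t,\hat\xi_t),\qquad \hat\xi_t(x|c)=N_{x,c}/\max\{1,N_c\}.$$

It also observes $y_t$, which is $f(z_t)$ plus independent $\mathcal N(0,R^2)$ noise, with $R>0$.

Write $P_\xi$ for the law of $z$ under policy $\xi$, and $\mathcal Z$ for the set of possible outcomes, so that $|\mathcal Z|\le|A||C|M^{|A||C|}$. The expected average payoff, the gap and the regret are

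$$g(\xi)=(\mathcal Bf)(\xi):=\mathbb E_{z\sim P_\xi}f(z),\qquad r(\xi)=\max_\Xi g-g(\xi),\qquad R_T=\sum_{t=1}^Tr(\xi_t).$$

The benchmark is thus the best shared policy for the same population. Replacing $\hat\xi_t$ by $\xi_t$ gives the model analysed by Steinberg et al. We write

$$\bar M=\min\{M,\sqrt T\},\qquad \Lambda=\log(e+T/M^2),\qquad \iota=\log(e+T).$$

*Table 1. Bounds on expected regret. Each $\beta_T$ is the exploration coefficient of the algorithm in its row.*

| Algorithm | Population | Regret bound |
|---|---|---|
| MF-GP-UCB (Steinberg et al.) | infinite | $O(\beta_T\sqrt{T\gamma_T})$ |
| Averaged MF-GP-UCB | $M$ | $O(\beta_T^2\gamma_TM\log(1+\sqrt T/M))$ |
| MF-Refine | $M$ | $O(\bar M\Lambda^2)$ |
| Any algorithm | $M$ | $\Omega(\bar M\Lambda^2)$ |

**Assumptions on the black-box function.** Let $k_{\rm SE}(u,u')=\exp(-|u-u'|^2/2l^2)$, where $|\cdot|$ is the Euclidean norm and $l>0$.

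**Assumption 3.1.** The payoff is drawn from $\mathcal{GP}(0,k)$ on $A\times C\times[0,1]^{A\times C}$. The kernel is either the joint kernel $k_{\rm SE}(z,z')$ or the additive kernel $k_{\rm SE}(x,x')+k_{\rm SE}(c,c')+\sum_ck_{\rm SE}(\xi_c,\xi_c')$.

Constants, including those in $\lesssim$ and $\asymp$, may depend on $A,C,p,k,R$. They never depend on $M$ or $T$.

## 4 Lower Bound and Proposed Algorithms

### 4.1 The lower bound

**Theorem 4.1.** *Under Assumption 3.1, for all $M\ge3$ and $T\ge1$, every algorithm has $\mathbb E[R_T]\gtrsim\bar M\Lambda^2$.*

*Proof sketch (full proof in Appendix B).* Suppose the optimal policy gives some action probability about $s$. The empirical frequency of that action has variance about $s/M$. After $n$ rounds, these fluctuations determine the slope of the payoff up to squared error $M/(sn)$, which costs $M/s$ over rounds $n/2$ to $n$. The prior gives this situation probability at least of order $s$. Each dyadic pair $(s,n)$ with $M^2/s^3\le n\le T$ therefore contributes order $M$, and there are order $\log^2(T/M^2)$ such pairs. ∎

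### 4.2 Averaged MF-GP-UCB

Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation after $t-1$ rounds. We average the upper confidence bound over the whole outcome, including the empirical distribution:

$$\xi_t\in\arg\max_{\xi\in\Xi}\ \mathbb E_{z\sim P_\xi}\big[\mu_{t-1}(z)+\beta_t\sigma_{t-1}(z)\big],\qquad\beta_t^2=2\log(|\mathcal Z|t^4).\tag{1}$$

**Theorem 4.2.** *Under Assumption 3.1, rule (1) has $\mathbb E[R_T]\lesssim\beta_T^2\gamma_T\,M\log(1+\sqrt T/M)$.*

*Proof sketch (full proof in Appendix C).* Estimation errors cancel on the probability mass shared by $P_{\xi_t}$ and the optimal outcome law. The gap is therefore at most a confidence width times a Hellinger distance. The square of that distance is in turn bounded by a multiple of the gap. ∎

For both kernels $\gamma_T$ is polylogarithmic in $T$, so rule (1) is optimal up to a power of $\log(MT)$.

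### 4.3 MF-Refine

Fix $m=d+10(10d+4)$ and a sufficiently large constant $\kappa$, and put $B=\kappa\sqrt\iota$. The algorithm uses two subroutines. The first estimates $g(\xi)-g(\xi')$, and is cheap when the two policies are close.

**Compare$(\xi,\xi',a,\delta)$.** To obtain one sample, play $\xi$ or $\xi'$ according to a fair coin and record

$$Y=2y\,\frac{P_\xi(z)-P_{\xi'}(z)}{P_\xi(z)+P_{\xi'}(z)}.$$

Let $\hat v$ be the mean of $Y^2$ over $n'=\lceil\kappa B/(\delta a)\rceil$ samples. Return the mean of $Y$ over $n''=n'+\lceil4\hat v/(\delta a^2)\rceil$ fresh samples.

The second subroutine maintains a guess $G_i(\xi)$ of each gap. A step is correct only with constant probability, and later steps repair its mistakes.

**Refine$(S,\varepsilon,\varepsilon',n)$.**

1. Partition the affine hull of $\Xi$ into cubes of side $\rho=\kappa^{-1}(\varepsilon'/B)^{1/(m-d)}$. Let $\Phi(\xi)\in\mathbb R^D$ list all products of a monomial of degree below $m$ with the indicator of a cube meeting $S$. Put $\tau=\varepsilon'/64$, $\tau_i=\max\{2^{-i}\varepsilon,\tau\}$ and $G_0\equiv\varepsilon$.
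2. For $i=0,\dots,n-1$:
   - Let $\pi_0$ minimise $G_i$ on $S$, and put $\Phi_i(\xi)=(\Phi(\xi)-\Phi(\pi_0))/G_i(\xi)$.
   - Choose at most $D$ policies $\pi_b\in S$ whose images form a basis of $\operatorname{span}\Phi_i(S)$ of largest volume. By Cramer's rule, $\Phi_i(\xi)=\sum_b\lambda_b(\xi)\Phi_i(\pi_b)$ with $|\lambda_b(\xi)|\le1$.
   - Compute $\hat e_b=\text{Compare}\big(\pi_0,\pi_b,G_i(\pi_b)/(2D),1/(256D)\big)$, and put $\hat e(\xi)=G_i(\xi)\sum_b\lambda_b(\xi)\hat e_b/G_i(\pi_b)$.
   - Call $\xi$ *beaten* if $\hat e(\xi)-\hat e(\xi')\ge2(G_i(\xi)+G_i(\xi'))$ for some $\xi'\in S$.
   - Set $G_{i+1}(\xi)=\min\{4G_i(\xi),\varepsilon\}$ if $\xi$ is beaten, and $G_{i+1}(\xi)=\max\{G_i(\xi)/4,\tau_{i+1}\}$ otherwise.
3. Return the policies with $G_i(\xi)=\tau$ for at least $n/2$ indices $i<n$. If there are none, return $S$.

**Algorithm 1: MF-Refine.**

1. Let $S_0$ be a finite $1/(\kappa BT)$-net of $\Xi$.
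2. Put $\bar u=T/\bar M^2$, $u_0=1/(2B\bar M)$ and $u_{j+1}=\min\{\bar u,\max\{2u_j,u_j^{3/2}\}\}$. Let $J$ be the first index with $u_J=\bar u$.
3. Put $\varepsilon_j=1/(\bar Mu_j)$ and $n_j=\lceil40\log(e+\bar u/u_j)\rceil$.
4. For $j<J$, compute $S_{j+1}=\text{Refine}(S_j,\varepsilon_j,\varepsilon_{j+1},n_j)$. Then repeat any policy in $S_J$. Stop as soon as $T$ rounds have been played.

**Theorem 4.3.** *Under Assumption 3.1, for all $M\ge3$ and $T\ge1$, MF-Refine has $\mathbb E[R_T]\lesssim\bar M\Lambda^2$.*

*Proof sketch (full proof in Appendix D).* The gap grows quadratically in Hellinger distance, with a random coefficient $1/K$ satisfying $\mathbb P(K>\lambda)\lesssim1/\lambda$. One step of Refine costs about $\min\{MK,1/\varepsilon'\}$, whose mean is $O(M\log(1+1/(M\varepsilon')))$. The dimension $D$ is bounded unless three separated policies nearly tie, which is rare. The resulting stage costs sum geometrically. ∎

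## 5 Conclusion

The optimal regret has order $\sqrt T$ until $T$ reaches order $M^2$, and order $M\log^2(T/M^2)$ afterwards. Ignoring the population size loses nothing in the first regime, and loses an unbounded factor in the second.

These results are theoretical. The constants are not optimised in $|A|$ and $|C|$, and MF-Refine is not intended for large action sets. Rule (1) is the practical alternative. We leave open the optimal rate when the controller cannot observe the empirical distribution.

## A Properties of the Population Payoff

### A.1 Preliminaries

Let $V$ be the tangent space of $\Xi$. Derivatives of functions on $\Xi$ are taken along $V$. For functions of $z$, the norm $\|\cdot\|_{\mathcal C^j}$ is taken in $\xi\in[0,1]^{A\times C}$ and maximised over $(x,c)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and put $L=1+\|f\|_{\mathcal C^m}$. Since $k$ is smooth, $\|u\|_{\mathcal C^m}\lesssim\|u\|_{\mathcal H}$.

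We use three standard facts about Gaussian measures (Bogachev, 1998).

- **(G1)** $L$ has a sub-Gaussian tail.
- **(G2)** Every $\mathcal C^2$-ball centred in $\mathcal H$ has positive prior probability.
- **(G3)** For linearly independent $\varphi_i\in\mathcal H$, we can write $f=f^\perp+\sum_i\zeta_i\varphi_i$. Here $\zeta$ is a centred Gaussian vector independent of $f^\perp$, whose covariance is the inverse Gram matrix of the $\varphi_i$.

For the joint kernel, $\mathcal H$ contains $e^{-|\xi|^2/2l^2}$ times any polynomial in $\xi$. For the additive kernel, it contains $e^{-|\xi_c|^2/2l^2}$ times any polynomial in $\xi_c$. Truncating the series of the reciprocal exponential gives the following in both cases.

- **(K)** For each $c$ and $\eta>0$, there is $\omega$ with $\|\omega-1\|_{\mathcal C^2}\le\eta$ such that $\omega Q\in\mathcal H$ for every polynomial $Q$ in $\xi_c$.

Define the squared Hellinger distances

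$$H^2(\xi,\xi')=\sum_{x,c}\big(\sqrt{\xi(x|c)}-\sqrt{\xi'(x|c)}\big)^2,\qquad h^2(\xi,\xi')=\sum_z\big(\sqrt{P_\xi(z)}-\sqrt{P_{\xi'}(z)}\big)^2.$$

**Lemma A.1.** *Let $\nu=\min_cp(c)^2/2$.*

1. *For $j\le m$, $\|\mathcal Bu\|_{\mathcal C^j(\Xi)}\lesssim\|u\|_{\mathcal C^j}$.*
2. *$\mathcal B$ maps $\xi(x|c)$ to $\nu_c\xi(x|c)$, and $|\xi_c|^2$ to $\nu_c'|\xi_c|^2$ plus a constant, where $\nu_c,\nu_c'\in[\nu,1]$.*
3. *$h^2\le\min\{2,MH^2\}$.*

*Proof.* Condition on the counts $N_c$. Differentiating a multinomial expectation along $e_{x,c}-e_{x',c}$ removes one draw and takes a difference with step $1/N_c$, multiplied by a factor at most $N_c$. Iterating bounds each derivative by the corresponding derivative of $u$. The representative agent adds only the linear factor $p(c)\xi(x|c)$. This proves part 1.

Multinomial moments give part 2, with $\nu_c=\mathbb P(N_c\ge1)$ and $\nu'_c=\mathbb E[1-1/N_c;\,N_c\ge1]\ge\mathbb P(N_c\ge2)/2$.

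For part 3, squared Hellinger distance is subadditive over independent agents, and $z$ is a function of their draws. ∎

Let $e_1,\dots,e_d$ be an orthonormal basis of $V$, and let $\eta$ be a small constant. By (K) and Lemma A.1, there are $\varphi_0,\dots,\varphi_d$ with $\|\varphi_i\|_{\mathcal H}\lesssim1$ such that the gradients and Hessians of $\psi_i=\mathcal B\varphi_i$ are within $\eta$ of those of $|\xi|^2,\langle e_1,\xi\rangle,\dots,\langle e_d,\xi\rangle$, respectively. Moreover,

$$\Big\|\sum_i a_i\varphi_i\Big\|_{\mathcal H}\gtrsim\Big\|\sum_i a_i\psi_i\Big\|_{\mathcal C^2(\Xi)}\gtrsim|a|.$$

Write $\psi_v=\sum_{i\ge1}\langle v,e_i\rangle\psi_i$ for $v\in V$. By (G3),

$$g=g^\perp+W\psi_0+\psi_Z,\qquad g^\perp=\mathcal Bf^\perp,$$

where the covariance of $\zeta=(W,Z)\in\mathbb R\times V$ has eigenvalues $\asymp1$. Each moment of $L_0=1+\|f^\perp\|_{\mathcal C^m}\lesssim L+|\zeta|$ is bounded.

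We have $\nabla\psi_v(\xi)=\Gamma(\xi)v$ with $\|\Gamma(\xi)-I\|\le1/2$. Given $\xi\in\Xi$ and $b\in V$ with $|b|\le\sqrt{|A||C|}$, put

$$\phi_{\xi,b}=\psi_0+\psi_v,\qquad v=\Gamma(\xi)^{-1}(b-\nabla\psi_0(\xi)).$$

The bound $|v|\lesssim1$ is uniform in small $\eta$, so we may fix $\eta$ such that $\nabla^2\phi_{\xi,b}\succeq I$ on $\Xi$. The gradient at $\xi$ is $b$, and hence

$$\phi_{\xi,b}(\xi')-\phi_{\xi,b}(\xi)\ge\langle b,\xi'-\xi\rangle+\tfrac12|\xi'-\xi|^2.\tag{2}$$

### A.2 Bounding the growth constant

Let $K$ be the supremum of $H^2(\xi,\xi^\star)/r(\xi)$ over maximisers $\xi^\star$ of $g$ and policies $\xi\ne\xi^\star$.

**Lemma A.2.** *For $\lambda>0$, $\mathbb E[L^2\mathbf 1\{K>\lambda\}]\lesssim1/\lambda$. Consequently $K<\infty$ almost surely, and for $u>0$,*

$$\mathbb E[L^2\min\{MK,u\}]\lesssim M\log(1+u/M).\tag{3}$$

*Proof.* Inequality (3) follows by integrating the first claim. To prove that claim, fix a relatively open face $F$ of $\Xi$, with tangent space $V_F$. It suffices to treat the event that a maximiser in $F$ witnesses $K>\lambda$. Let $o(\xi')$ be the sum of the coordinates of $\xi'$ that vanish on $F$, and put $b=\nabla o\in V_F^\perp$. Condition on $f^\perp$.

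*Change of variables.* If $\xi\in F$ is a maximiser, then $q=\nabla g(\xi)-Wb$ lies in $V_F^\perp$, and

$$Z=\Gamma(\xi)^{-1}\big(q+Wb-\nabla g^\perp(\xi)-W\nabla\psi_0(\xi)\big).$$

For fixed $W$, regard this as a map of $(\xi,q)\in F\times V_F^\perp$. Differentiating $\nabla g(\xi)=q+Wb$ gives $\Gamma\,dZ=dq-\nabla^2g\,d\xi$. The Jacobian is therefore $\lesssim|\det\nabla_F^2g(\xi)|\lesssim L^d$, where $\nabla^2_F$ is the Hessian along $V_F$.

Both $L$ and $|q|$ are $\lesssim L_0(1+|\zeta|)$, and the density of $\zeta$ has Gaussian decay. The area formula thus bounds the conditional expectation by a constant times

$$L_0^{2d+3}\int_F\int_{V_F^\perp}\int_{\mathbb R}\mathbf 1\{\xi\text{ is a witness}\}\,\frac{|\det\nabla_F^2g(\xi)|}{L^d}\,\frac{dW}{(1+|W|)^2}\,\frac{dq}{(1+|q|)^{d+1}}\,d\xi.\tag{4}$$

Integrals over zero-dimensional sets are evaluations, and the empty determinant is 1.

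*The inner integral.* Fix $(\xi,q)$. Then $g$ is a fixed function plus $W\phi_{\xi,b}$. By (2), the values of $W$ for which $\xi$ is a maximiser form a half-line $(-\infty,W_0]$, if there are any. On it,

$$r(\xi')\ge(W_0-W)\big(o(\xi')+\tfrac12|\xi'-\xi|^2\big).\tag{5}$$

Let $s$ be the smallest positive coordinate of $\xi$. If $\xi$ is a witness, take $\xi'$ with $r(\xi')<H^2/\lambda$, where $H=H(\xi,\xi')$. Write $o=o(\xi')$ and $\rho=|\xi'-\xi|$. We have both $H^2\lesssim\rho$ and $H^2\le o+\rho^2/s$.

Suppose first that $o+\rho^2\ge\rho\sqrt s$ or $o\ge\rho^2/s$. Then $H^2\lesssim(o+\rho^2)/\sqrt s$, and (5) gives $W_0-W\lesssim1/(\lambda\sqrt s)$.

Otherwise $\rho<\sqrt s$, $o<\rho\sqrt s$ and $r(\xi')\le2\rho^2/(\lambda s)$. Now (5) gives $W_0-W\le4/(\lambda s)$. In this case the determinant is also small. Put $v=(\xi'-\xi)/\rho$. Since $\langle\nabla g(\xi),v\rangle\le0$, Taylor's theorem gives

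$$-v^\top\nabla^2g(\xi)v\lesssim1/(\lambda s)+L\sqrt s.$$

The unit vector $v$ is within $2o/\rho\le2\sqrt s$ of $V_F$. If $s\le1/16$, projecting onto $V_F$ shows that the positive semidefinite matrix $-\nabla_F^2g(\xi)$ has an eigenvalue obeying the same bound. Hence

$$|\det\nabla_F^2g(\xi)|/L^d\lesssim\min\{1,\ 1/(\lambda s)+\sqrt s\}.$$

For $s>1/16$ this inequality is trivial.

Combining the cases, the inner integral in (4) is at most a constant times

$$\frac1{\lambda\sqrt s}+\min\Big\{1,\frac1{\lambda s}\Big\}\min\Big\{1,\frac1{\lambda s}+\sqrt s\Big\}\le\frac2{\lambda\sqrt s}+\min\Big\{1,\frac1{(\lambda s)^2}\Big\}.$$

The part of $F$ with $s\le t$ has volume $\lesssim t$, so this integrates over $F$ to $O(1/\lambda)$. Integrate over $q$, average over $f^\perp$, and sum over the faces. ∎

### A.3 Bounding the probability of three-way ties

**Lemma A.3.** *Let $\varepsilon>0$ and $0<\rho\le1$. Except with probability $O(\varepsilon^2\rho^{-6d-4})$, the set $\{r\le\varepsilon\}$ is covered by two balls of radius $\rho$.*

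*Proof.* If it is not, it contains three points at pairwise distance at least $\rho$. Put $\Psi=(\psi_0,\dots,\psi_d)$. For any three such points, (2) with $b=0$ shows that the image of each under $\Psi$ is at distance $\gtrsim\rho^2$ from the segment joining the other two images. The minimal width of a triangle is the altitude onto its longest side, and the foot of that altitude lies on the side. So the image triangle has width $\gtrsim\rho^2$ in every direction of the two-dimensional subspace $\Pi$ parallel to it.

Cover $\Xi$ by $O(\rho^{-2d})$ closed cells whose diameter is a small constant times $\rho^2$. Fix three cells $Q_1,Q_2,Q_3$ containing a separated triple, and let $\Pi$ be the subspace of one such triple. Since $\Psi$ is Lipschitz, for each $u\in\Pi$ there are $i,j$ with

$$\min_{Q_i}\langle u,\Psi\rangle-\max_{Q_j}\langle u,\Psi\rangle\gtrsim\rho^2|u|.$$

Condition on $f^\perp$ and on the component of $\zeta$ orthogonal to $\Pi$. Suppose the maxima of $g$ over the three cells are within $\varepsilon$ of one another both at $\zeta$ and at $\zeta+u$. The last display then forces $|u|\lesssim\varepsilon/\rho^2$. The conditional density on $\Pi$ is bounded, so this near-tie has probability $\lesssim\varepsilon^2/\rho^4$. Take a union bound over the $O(\rho^{-6d})$ triples of cells. ∎

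## B Proof of Theorem 4.1

### B.1 A two-parameter family

Fix a pair $(x_1,c_1)$ and write $\xi^1=\xi(x_1|c_1)$. Take a small constant $\eta$, and take $\omega$ from (K) for $c_1$. By (K) and (G2), $f$ is within $\eta$ of $-|\xi|^2$ in $\mathcal C^2$ with positive probability.

Apply (G3) to $\xi^1\omega$ and $\omega$. By Fubini's theorem, there is a deterministic pair $(\theta_0,\vartheta_0)$ such that $f_*=f^\perp+(\theta_0\xi^1+\vartheta_0)\omega$ is within $\eta$ of $-|\xi|^2$ with positive probability. This event does not involve $M$. Conditional on such an $f_*$, the payoff is

$$f_w=f_*+(\theta\xi^1+\vartheta)\omega,$$

where $w=(\theta,\vartheta)$ has density $\gtrsim1$ on $\mathcal W=[-3/\nu-1,\,3/\nu+1]^2$. Let $\mathcal R(w)$ be the expected regret under $f_w$. It suffices to show that $\int_{\mathcal W}\mathcal R(w)\,dw\gtrsim\bar M\Lambda^2$.

By Lemma A.1, up to a constant, $g_w$ is within $O(\eta)$ in $\mathcal C^2$ of $-\sum_c\nu'_c|\xi_c|^2+\nu_{c_1}\theta\xi^1$. For small $\eta$, its Hessian is bounded and $\preceq-\nu I$. Hence its maximiser $\xi_w$ is unique and Lipschitz in $w$, and

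$$r_w(\xi)\ge\tfrac\nu2|\xi-\xi_w|^2.\tag{6}$$

At $\theta=\pm3/\nu$, the derivative of $g_w$ along each $e_{x_1,c_1}-e_{x,c_1}$, $x\ne x_1$, has the sign of $\theta$ everywhere. Thus $\xi_w^1$ moves from 0 to 1 as $\theta$ crosses this range. By the Lipschitz property, for every interval $I\subset[0,1]$ the set

$$\mathcal W_I=\{w\in[-3/\nu,3/\nu]^2:\ \xi_w^1\in I\}$$

has area $\gtrsim|I|$.

### B.2 Bounding one scale

Let $s_0$ be a small constant. Take $s\le s_0$, $n\le T$ and $\delta\le s_0s$ satisfying

$$n\delta^4/s\le1,\qquad n\delta^2s/M\lesssim1.\tag{7}$$

Let $I=[a,a+\delta)\subset[s,2s)$. Pair each $w\in\mathcal W_I$ with $w'=w+(\delta,-a\delta)$, so that $f_{w'}-f_w=\delta(\xi^1-a)\omega$.

*The optima are separated.* Since $|\xi_w-\xi_{w'}|\lesssim\delta$ and $s_0$ is small, both optima put positive mass on $x_1$ and on a common second action $x$ in context $c_1$. Along $e_{x_1,c_1}-e_{x,c_1}$, each objective has zero derivative at its own optimum, while $g_{w'}-g_w$ has derivative at least $\nu\delta/2$. The Hessians are bounded, so $|\xi_w-\xi_{w'}|\gtrsim\delta$. By (6), $r_w+r_{w'}\gtrsim\delta^2$ throughout $\Xi$.

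*The observations are close.* Both $\mathbb E[1/N_{c_1};N_{c_1}\ge1]$ and $\mathbb P(N_{c_1}=0)$ are $\lesssim1/M$. Using $\xi^1\le2a+(\xi^1-a)^2/a$ and (6),

$$\mathbb E_{P_\xi}(\hat\xi^1-a)^2\lesssim(\xi^1-a)^2+\frac{\xi^1+a}M\lesssim\frac{r_w(\xi)+\delta^2}s+\frac sM.$$

By the chain rule and (7), the divergence between the laws of the first $n$ rounds satisfies

$$\mathrm{KL}=\frac1{2R^2}\sum_{t\le n}\mathbb E_w\big(f_w(z_t)-f_{w'}(z_t)\big)^2\lesssim1+\delta^2\mathcal R(w)/s.$$

Let $\mathcal R_n(w)$ be the expected regret in rounds $n/2<t\le n$. The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, gives $\mathcal R_n(w)+\mathcal R_n(w')\gtrsim n\delta^2e^{-\mathrm{KL}}$. Since $e^{-x}\ge1-x$,

$$\mathcal R_n(w)+\mathcal R_n(w')+\frac{n\delta^4}s\,\mathcal R(w)\gtrsim n\delta^2.\tag{8}$$

Pack $\lfloor s/\delta\rfloor$ disjoint intervals $I$ into $[s,2s)$, and integrate (8) over their sets $\mathcal W_I$. The right-hand side totals $\gtrsim sn\delta^2$.

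### B.3 Summing over scales

Suppose $T/M^2$ exceeds a large constant. Use all pairs $s=s_02^{-i}$, $n=2^j$ with $i,j\ge0$ and $M^2/s^3\le n\le T$, and put $\delta^2=s_0^2M/(sn)$. Then $\delta\le s_0s$ and (7) hold. There are $\gtrsim\Lambda^2$ pairs, and each contributes $\gtrsim M$ on the right.

Each term on the left of (8) sums to $O(\int_{\mathcal W}\mathcal R)$:

- For fixed $n$, the sets $\mathcal W_I$ are disjoint. Also $\sum_n\mathcal R_n\le\mathcal R$.
- The map $w\mapsto w'$ is a translation on each $\mathcal W_I$. The coordinate $\xi^1_{w'}$ lies in $[s/2,4s]$ and within $O(\delta)$ of $I$. So for fixed $n$, each $w'$ arises from $O(1)$ pairs $(s,I)$.
- Each $w$ determines $s$, and $\sum_nn\delta^4/s\le\sum_nM^2/(s^3n)\le2$.

Therefore $\int_{\mathcal W}\mathcal R\gtrsim M\Lambda^2$.

If instead $T\lesssim M^2$, use only $s=s_0$, $n=T$ and $\delta=s_0^2T^{-1/4}$. Condition (7) holds, and the same argument gives $\int_{\mathcal W}\mathcal R\gtrsim\sqrt T\gtrsim\bar M\Lambda^2$. ∎

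## C Proof of Theorem 4.2

Put $U_t=\mu_{t-1}+\beta_t\sigma_{t-1}$ and $v_t=\mathbb E_{z\sim P_{\xi_t}}\sigma^2_{t-1}(z)$. Given the history, $z_t$ is independent of $f$, so the usual Gaussian posterior applies. Except with probability $t^{-4}$, we have $0\le U_t-f\le2\beta_t\sigma_{t-1}$ on $\mathcal Z$. Since $r\le2L$, Cauchy–Schwarz shows that the exceptional rounds contribute $O(\sum_tt^{-2})$.

In any other round, use (1), the inequality $(a-b)_+\le2\sqrt a\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz:

$$r(\xi_t)\le\sum_z\big(P_{\xi_t}(z)-P_{\xi^\star}(z)\big)(U_t-f)(z)\le4\beta_t\,h(\xi_t,\xi^\star)\sqrt{v_t}.$$

From $h^2\le MKr(\xi_t)$ we get $r(\xi_t)\le16\beta_t^2MKv_t$. From $h^2\le2$ we get $r(\xi_t)\le8\beta_t^2\sqrt T\,v_t+T^{-1/2}$. Use the first bound if $MK\le\sqrt T$, and the second otherwise. In both cases,

$$r(\xi_t)\le\min\{MK,\sqrt T\}\,(16\beta_T^2v_t+1/T).$$

Every outcome sequence satisfies $\sum_t\sigma^2_{t-1}(z_t)\lesssim\gamma_T$ (Srinivas et al., 2010, Lemmas 5.3 and 5.4). Given $f$ and the history, $z_t\sim P_{\xi_t}$, so $\mathbb E[\sum_tv_t\mid f]\lesssim\gamma_T$. As $K$ depends only on $f$, inequality (3) completes the proof. ∎

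## D Proof of Theorem 4.3

The event $L>B$ contributes at most $2T\,\mathbb E[L;L>B]\lesssim1$, by (G1). In Sections D.1 and D.2 we condition on a payoff with $L\le B$. We let all subroutines run to completion, which can only increase the regret.

Let $\xi^\circ$ be a best policy in $S_0$. For large $\kappa$, $r(\xi^\circ)\le1/(64T)\le\varepsilon_J/64$. Call $S\subset S_0$ *$\varepsilon$-sound* if $\xi^\circ\in S$ and $r\le\varepsilon$ on $S$. Since $\varepsilon_0=2B$, the set $S_0$ is $\varepsilon_0$-sound.

### D.1 Bounding the cost of Compare

**Lemma D.1.** *For $a\le B$ and $\delta<1$, Compare estimates $g(\xi)-g(\xi')$ within $a$ with probability at least $1-\delta$. Its expected number of rounds is $\lesssim\delta^{-1}\big(B/a+L^2h^2(\xi,\xi')/a^2\big)$.*

*Proof.* The sample $Y$ is unbiased. Its second moment satisfies

$$v:=\mathbb EY^2\le2(L^2+R^2)\sum_z\frac{(P_\xi(z)-P_{\xi'}(z))^2}{P_\xi(z)+P_{\xi'}(z)}\lesssim L^2h^2.$$

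Since $\mathbb E\hat v=v$, this gives the expected number of rounds.

By Chebyshev's inequality, the error probability is at most $\delta/2$ whenever $n''\ge2v/(\delta a^2)$. This condition can fail only if $v>\delta a^2n'/2$ and $\hat v<v/2$. The weight multiplying $y$ is at most 2 in absolute value, so $\mathbb EY^4\lesssim B^2v$. For such $v$, Chebyshev's inequality gives

$$\mathbb P(\hat v<v/2)\lesssim B^2/(n'v)\le2\delta/\kappa^2.$$

The left-hand side is therefore at most $\delta/2$ for large $\kappa$. ∎

### D.2 Bounding the cost of Refine

**Lemma D.2.** *Consider a call of Refine by Algorithm 1 with an $\varepsilon$-sound input. Its output is $\varepsilon'$-sound except with probability $e^{-n/20}$. Its expected regret is*

$$\lesssim nD^4\big(B+L^2\min\{MK,1/\varepsilon'\}\big).$$

*Proof.* By Taylor's theorem, $g$ is within $O(B\rho^m)$ of a linear function of $\Phi$ on $S$. Since $D\lesssim\rho^{-d}$, this error is at most $\tau/(8D)$ for large $\kappa$. Note also that $\tau_i\le G_i\le\varepsilon$ always holds.

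Call a step *successful* if all its comparisons meet their accuracy. Given the past, a step fails with probability at most $1/256$. In a successful step,

$$\big|\hat e(\xi)-(r(\xi)-r(\pi_0))\big|\le G_i(\xi)\Big(D\cdot\frac1{2D}+(D+1)\cdot\frac2{8D}\Big)\le G_i(\xi).$$

It follows that $\xi^\circ$ is not beaten, and that every unbeaten $\xi$ satisfies

$$r(\xi)\le3G_i(\xi)+3G_i(\xi^\circ)+\tau.\tag{9}$$

*An invariant.* Put $w_0=0$. Let $w_{i+1}=(w_i-1)_+$ after a success and $w_{i+1}=w_i+3$ after a failure. We claim that

$$G_i(\xi^\circ)\le2^{w_i}\tau_i,\qquad r\le64\cdot2^{w_i}G_i\ \text{ on }S.\tag{10}$$

Both hold at $i=0$. A failure preserves them, because $G_i$ changes by a factor of at most 4 and $\tau_{i+1}\ge\tau_i/2$.

After a success, $G_{i+1}(\xi^\circ)=\max\{G_i(\xi^\circ)/4,\tau_{i+1}\}$, which gives the first inequality. For a beaten policy, the guess either quadruples or becomes $\varepsilon\ge r(\xi)$, which gives the second. For an unbeaten policy, (9) gives

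$$r(\xi)\le7\cdot2^{w_i}G_i(\xi)\le56\cdot2^{w_{i+1}}G_{i+1}(\xi).$$

This proves (10). Furthermore, $\mathbb E4^{w_{i+1}}\le1+(\frac14+\frac{64}{256})\mathbb E4^{w_i}$, so $\mathbb E4^{w_i}\le2$ for every $i$.

*The output.* Let $N$ count the failures. Then

$$\mathbb P(N\ge n/16)\le e^{-n/16}\,\mathbb Ee^N\le e^{-n/16+n/128}\le e^{-n/20}.$$

A step with $w_i>0$ is either a failure or one of at most $3N$ decrements. So if $N<n/16$, fewer than $n/4$ steps have $w_i>0$. The choice of $n_j$ gives $n\ge4\lceil\log_2(\varepsilon/\tau)\rceil$, so at most $n/4$ steps have $\tau_i>\tau$. By (10), $\xi^\circ$ is returned. Every returned policy has $G_i(\xi)=\tau$ at some step with $w_i=0$, and hence $r(\xi)\le64\tau=\varepsilon'$.

*The regret.* Consider a comparison in step $i$, and put $G=G_i(\pi_b)$ and $X=64\cdot2^{w_i}$. Both policies have gap at most $XG$, since $\pi_0$ minimises $G_i$. The triangle inequality gives $H^2(\pi_0,\pi_b)\le4KXG$. By Lemmas A.1 and D.1, the conditional expected regret of the comparison is

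$$\lesssim XG\,D^3\Big(\frac BG+\frac{L^2\min\{1,MKXG\}}{G^2}\Big)\le X^2D^3\big(B+L^2\min\{MK,1/\tau\}\big).$$

There are at most $D$ comparisons per step, and $\mathbb EX^2\lesssim1$. ∎

### D.3 Bounding the total regret

Let $R_T^A$ be the expected regret of the calls up to and including the first one with an unsound output, or of all calls if there is none. Let $R_T^B$ be the expected regret of the remaining rounds. Both are restricted to $L\le B$.

**Bounding $R_T^B$.** The sets $S_j$ are nested. If call $j$ is the first with an unsound output, all later rounds have gap at most $\varepsilon_j$. If there is no such call, the final policy has gap at most $\varepsilon_J=\bar M/T$. Since $u_0,\dots,u_{J-1}$ at least double at each step,

$$R_T^B\le\bar M+\sum_{j<J}T\varepsilon_je^{-n_j/20}\le\bar M+\bar M\sum_{j<J}u_j/\bar u\le3\bar M.$$

**Bounding $R_T^A$.** Let $\rho_j$ be the cube size in call $j$, and let $E_j$ be the exceptional event of Lemma A.3 for $(\varepsilon_j,\rho_j)$. Given a sound input, $D\lesssim1$ outside $E_j$, and always $D\lesssim\rho_j^{-d}$. By Hölder's inequality and the choice of $m$, the contribution of $E_j$ per step is at most a constant times

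$$\rho_j^{-4d}\big(B+\varepsilon_{j+1}^{-1}\big)\mathbb P(E_j)^{0.9}\lesssim(B/\varepsilon_{j+1})^{0.1}\big(B+\varepsilon_{j+1}^{-1}\big)\min\{1,\varepsilon_j\}^{1.8}\lesssim B^{1.1}.$$

The last step uses $\varepsilon_{j+1}\ge\min\{\varepsilon_j/2,\varepsilon_j^{3/2}\}$. Lemma D.2 and (3) now give

$$R_T^A\lesssim B^{1.1}\sum_{j<J}n_j+\sum_{j<J}n_jM\log(1+\bar Mu_{j+1}/M).\tag{11}$$

We have $n_j\lesssim\iota$ and $J\lesssim\log(e\bar M\iota)$, so the first term of (11) is $\lesssim\bar M^{1/2}\iota^2$. This is $\lesssim\bar M\Lambda^2$. Indeed, if $M\le T^{1/4}$ then $\Lambda\gtrsim\iota$, and otherwise $\bar M^{1/2}\ge T^{1/8}\gtrsim\iota^2$.

Split the second sum in (11) into two parts.

- If $u_j\le4$, then $u_{j+1}\le2u_j$, and the summand is $\lesssim\bar Mu_j(\Lambda+\log(4/u_j))$. These terms total $O(\bar M\Lambda)$.
- If $u_j>4$, then $\bar M=M$ and $n_j\lesssim\Lambda$. In this range $\log u_j$ grows geometrically until it reaches $\log\bar u\le\Lambda$. These terms total $O(\bar M\Lambda^2)$.

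Hence $\mathbb E[R_T]\lesssim1+R_T^A+R_T^B\lesssim\bar M\Lambda^2$. ∎
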